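# Sharp Regret Bounds for Online Adaptation to Label Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

A deployed classifier may face class frequencies that keep changing while no labels are revealed. Wu, Guo, Su and Weinberger proved $O(1/\sqrt T)$ regret for this problem, assuming that the expected 0-1 loss is differentiable, convex and Lipschitz in a re-weighting vector. Later work tracks drifting frequencies, but keeps a regularity assumption and matches its lower bounds only in the horizon $T$ and the total drift $V$. We remove these assumptions and determine the dependence on the remaining parameters. For any hypothesis class we obtain dynamic regret $O(\kappa/\sqrt T+(\kappa^2V/T)^{1/3})$ without knowing $V$, where $\kappa$ is an explicit functional of the Fisher information in the unlabeled feedback. For every feedback channel, this is optimal up to a universal constant in the worst case over problems, once the bound is below $1/\sqrt{\ln M}$ for $M$ classes. We also find the minimax rate with a finite hold-out set. Finally, under the assumptions that Wu et al. use for their second algorithm, we improve the static regret from $\tilde O(1/\sqrt T)$ to $\tilde O(1/T)$.

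## 1 Introduction

The class frequencies that a classifier meets after deployment are rarely those of its training set. A wildlife camera, for example, sees the same species all year, but in proportions that follow their migrations. This is *label shift*: $p(y)$ moves while $p(x\mid y)$ stays fixed.

Wu et al. [1] formulated the online version, in which the learner adapts from one unlabeled example per round. Their main theorem gives regret $\sqrt{2/T}\,L$ for gradient descent on a re-weighting vector, provided the expected 0-1 loss is differentiable and convex and its estimated gradients are bounded by $L$. Bai et al. [2] obtained dynamic regret $O(T^{-1/2}+(V/T)^{1/3})$ for convex surrogate losses. Baby et al. [3] kept only a Lipschitz assumption. Against the base model re-weighted by the true frequencies, their bound is the Lipschitz constant times
$$\tilde O\Big(\frac1\sigma\sqrt{\frac MT}+M^{1/6}\Big(\frac{V}{\sigma^2T}\Big)^{1/3}\Big),$$
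where $M$ is the number of classes and $\sigma$ is the least singular value of the confusion matrix. Static regret of order $T^{-1/2}$ against all decision rules, with a problem-dependent constant, goes back to Van Ryzin [4]. These results settle the worst-case exponents of $T$ and $V$. They do not determine how the regret depends on the number of classes, on the quality of the feedback, or on the amount of labeled data.

We answer these questions for the 0-1 loss, without regularity assumptions. The feedback enters through a single number $\kappa\le\sqrt M/\sigma$, which can be smaller than $\sqrt M/\sigma$ by a factor of order $\sqrt M$. One algorithm attains
$$\text{static regret}\le\frac{5\kappa}{2\sqrt T},\qquad \text{dynamic regret}\le\frac{5\kappa}{2\sqrt T}+\frac72\Big(\frac{\kappa^2V}{T}\Big)^{1/3}.$$
A second algorithm adapts to the curvature of the problem. Its static regret is always $O(\kappa/\sqrt T)$, and it is $O(\ln^2T/T)$ under the assumptions for which [1, Theorem 3] gives $O(\sqrt{\ln T/T})$.

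Two lower bounds show that the first algorithm is optimal. One holds for each feedback channel separately and identifies $\kappa$ as the right constant. The other holds for arbitrary learners. With $n$ hold-out examples per class, $M\ge3$ and $\sigma\le1/4$, it shows that the minimax dynamic regret against the re-weighted classifiers of [1] is
$$\Theta\Big(\min\Big\{1,\ \frac1\sigma\sqrt{\frac MT}+\Big(\frac{MV}{\sigma^2T}\Big)^{1/3}+\frac1\sigma\sqrt{\frac Mn}\Big\}\Big),\tag{1}$$
with universal constants and no logarithmic factors.

## 2 Problem Setting

Let $\{1,\dots,M\}$ be the label set, with $M\ge2$, and let $\Delta$ be its probability simplex. We write $e_y$ for the basis vectors and $\mathbf 1$ for the all-ones vector.

**Online label shift.** The class-conditional distributions $Q_0(\cdot\mid y)$ are fixed. As in [1], they are known to the learner, except in Theorems 3 and 6. Nature fixes unknown label marginals $q_1,\dots,q_T\in\Delta$ with total drift $\sum_{t\ge2}\|q_t-q_{t-1}\|_1\le V$. In round $t$ the learner chooses a classifier $f_t$ from a class $\mathcal H$, possibly at random. Nature then draws $y_t\sim q_t$ and $x_t\sim Q_0(\cdot\mid y_t)$ independently of the past, and reveals only $x_t$.

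Let $\ell(f;q)$ be the error probability of $f$ under the marginal $q$, and let $\Phi(q)=\inf_{f\in\mathcal H}\ell(f;q)$. The static and dynamic regrets are
$$\mathrm{Reg}=\frac1T\sum_{t=1}^T\mathbb E\,\ell(f_t;q_t)-\Phi\Big(\frac1T\sum_{t=1}^Tq_t\Big),\qquad \mathrm{DReg}=\frac1T\sum_{t=1}^T\big(\mathbb E\,\ell(f_t;q_t)-\Phi(q_t)\big).$$
They coincide when $V=0$.

**Re-weighted classifiers.** A base model $f_0$ has scores $P_{f_0}(x)\in\Delta$, a positive training marginal $q_0$, and confusion matrix $C[y,i]=\mathbb P(f_0(x)=i\mid y)$. The class studied in [1] is $\mathcal G=\{g_p:p\in\Delta\}$, where
$$g_p(x)=\arg\max_y\frac{p[y]}{q_0[y]}P_{f_0}(x)[y]$$
and ties go to the smallest label. Unless stated otherwise, our upper bounds hold for every $\mathcal H$, including $\mathcal G$.

## 3 Reduction to Online Linear Learning

The reduction needs a convex decision set and an estimator of $q_t$ whose variance suits the shape of that set.

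**The risk set.** Let $r_f[y]=\mathbb P(f(x)\ne y\mid y)$. As observed in [1], $\ell(f;q)=\langle r_f,q\rangle$. Let $K\subseteq[0,1]^M$ be the closed convex hull of $\{r_f:f\in\mathcal H\}$, so that $\Phi(q)=\min_{r\in K}\langle r,q\rangle$. To *play* $r\in K$ is to draw a classifier whose mean risk vector is $r$. A mixture of $M+1$ classifiers suffices. If the set of risk vectors is not closed, this is possible up to an arbitrarily small error, which we omit.

**The feedback.** The learner summarizes each example by a *probe* $z=\phi(x)$. This may be the prediction $f_0(x)$ as in [1, 2], the score vector as in [3], or $x$ itself. Let $P_y$ be the law of $z$ given the label $y$. We write $\mathbb E_y$ and $\mathbb E_q$ for expectations under $P_y$ and $\sum_yq[y]P_y$.

**Assumption 1 (Identifiability).** *The laws $P_1,\dots,P_M$ are linearly independent.*

For $z=f_0(x)$ this says that $C$ is invertible. For richer probes it is weaker.

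Let $d(z)\in\Delta$ be the vector of densities of the $P_y$ with respect to $\nu=\sum_yP_y$. For $q$ with positive entries, define
$$I(q)=\int\frac{d\,d^\top}{\langle q,d\rangle}\,\mathrm d\nu,\qquad s_y(q)=\sqrt{I(q)^{-1}[y,y]},\qquad \kappa=\sup_{q\in\Delta,\ q>0}\ \sum_{y=1}^Ms_y(q).$$
For positive weights $w\in\Delta$, let $\|r\|_w^2=\sum_yw[y]r[y]^2$, with dual norm $\|u\|_*^2=\sum_yu[y]^2/w[y]$. The set $K$ has diameter at most 1 in $\|\cdot\|_w$.

**Theorem 1.** *Under Assumption 1, $\sqrt M\le\kappa<\infty$. There are positive weights $w\in\Delta$ and a function $h$ of the probe such that, for every label $j$,*
$$\mathbb E_j\,h(z)=e_j,\qquad \mathbb E_j\|h(z)\|_*^2\le2\kappa^2.$$
*If the probe determines $f_0(x)$ and $\sigma_{\min}(C)\ge\sigma$, then $\kappa\le\sqrt M/\sigma$.*

All proofs are in the appendix. From now on we use these weights and set $\hat q_t=h(z_t)$.

For $z=f_0(x)$, the only unbiased estimator is the one in [1], and
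$$\kappa=\max_{q\in\Delta}\sum_y\Big(\sum_i(C^\top q)[i]\;C^{-1}[i,y]^2\Big)^{1/2}.$$
Each class is thus charged for its own estimation error. For instance, if $f_0$ confuses only one pair of classes, then $\kappa\le\sqrt M+\sqrt2/\sigma$.

## 4 Online Adaptation Algorithms

We give two algorithms, which are counterparts of Online Gradient Descent and Follow The History in [1]. Both work in the risk set $K$.

### 4.1 Algorithm 1: Risk Gradient Descent

Risk Gradient Descent (RGD) runs projected gradient descent on $K$ with several step sizes and merges the copies along a chain. Set $G=\sqrt2\,\kappa$, $J=\lfloor\frac12\log_2T\rfloor$ and $\eta_k=2^k/(G\sqrt T)$. Start from arbitrary points $b_1^0,\dots,b_1^J\in K$ and weights $\theta_1^k=1/2$. In round $t$:

1. Set $m_t^J=b_t^J$, and set $m_t^k=\theta_t^kb_t^k+(1-\theta_t^k)m_t^{k+1}$ for $k=J-1,\dots,0$.
2. Play $r_t=m_t^0$ and compute $\hat q_t$.
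3. For $k\le J$, set $b_{t+1}^k=\arg\min_{b\in K}\{\langle b,\hat q_t\rangle+\|b-b_t^k\|_w^2/(2\eta_k)\}$.
4. For $k<J$, set $\theta_{t+1}^k=\mathrm{Proj}_{[0,1]}\big(\theta_t^k-\langle b_t^k-m_t^{k+1},\hat q_t\rangle/(2G\sqrt T)\big)$.

The cost of reaching copy $k$ along the chain grows linearly in $k$, while that copy's own regret bound grows like $2^k$. This is why adapting to $V$ costs no logarithm.

**Theorem 2 (Regret bound for RGD).** *Under Assumption 1, for every class $\mathcal H$ and every sequence of marginals with total drift at most $V$, RGD satisfies*
$$\mathrm{Reg}\le\frac{5\kappa}{2\sqrt T},\qquad \mathrm{DReg}\le\frac{5\kappa}{2\sqrt T}+\frac72\Big(\frac{\kappa^2V}{T}\Big)^{1/3}.$$

The earlier bounds can be smaller when their assumptions hold with a small Lipschitz constant. One more link in the chain combines RGD with any other learner, at an additive cost of $\kappa/\sqrt{2T}$ relative to the better of the two.

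**Computation.** Step 3 needs only an oracle that minimizes $\langle r_f,u\rangle$ over $f\in\mathcal H$ for given $u\in\mathbb R^M$. Replacing each projection by $T^2$ Frank–Wolfe steps changes only the constants in Theorem 2 (Appendix A.2). We do not claim that this oracle runs in polynomial time for $\mathcal G$.

**A finite hold-out set.** Suppose that $Q_0$ is unknown and that the learner has $n$ fresh labeled examples from each class. Let $\hat C$ and $\hat r_f$ be the empirical confusion matrix and risk vectors. If $\sigma_{\min}(\hat C)<\sigma/2$, play $f_0$. Otherwise run RGD on the convex hull of the $\hat r_f$, with uniform $w$, $G=2\sqrt M/\sigma$ and $\hat q_t=\hat C^{-\top}e_{f_0(x_t)}$.

**Theorem 3 (Regret bound with a hold-out set).** *Let $\mathcal H=\mathcal G$ and $\sigma_{\min}(C)\ge\sigma$. For a universal constant $c$, this procedure satisfies*
$$\mathrm{DReg}\le c\Big(\frac1\sigma\sqrt{\frac MT}+\Big(\frac{MV}{\sigma^2T}\Big)^{1/3}+\frac1\sigma\sqrt{\frac Mn}\Big).$$
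*Its static regret on any sequence satisfies the same bound without the middle term.*

### 4.2 Algorithm 2: Follow The Variance-Regularized Leader

When the lower boundary of $K$ is curved, a mixture of very different classifiers can be improved on every class at once. Follow The Variance-Regularized Leader (FTVL) uses this gain to pay for regularization. Define
$$\mathrm{gap}(r,q)=\langle r,q\rangle-\Phi(q),\qquad \gamma(r)=\min_{q\in\Delta}\mathrm{gap}(r,q),\qquad v(r)=\max\ \mathbb E\|R-r\|_w^2,$$
where the maximum is over random points $R\in K$ with mean $r$. By the minimax theorem,
$$\gamma(r)=\max_{r'\in K}\min_y\,(r-r')[y].$$
Hence some $r'\in K$ satisfies $r'\le r-\gamma(r)\mathbf 1$ coordinatewise.

Assume that $K$ is not a single point, since otherwise the regret is zero. Let $H_t=\sum_{\tau\le t}\hat q_\tau$ and $\lambda_0=0$. In round $t$:

1. For $\lambda>0$, let $a(\lambda)=\arg\min_{r\in K}\{\langle r,H_{t-1}\rangle-\lambda v(r)\}$.
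2. Let $\lambda_t$ be the smallest $\lambda>\lambda_{t-1}$ such that
$$(\lambda-\lambda_{t-1})\,v(a(\lambda))=\gamma(a(\lambda))+\kappa^2/\lambda.\tag{2}$$
3. With $a_t=a(\lambda_t)$, play a point $r_t\in K$ satisfying $r_t\le a_t-\gamma(a_t)\mathbf 1$.

The algorithm needs neither $T$ nor a curvature parameter. To state its guarantee, call $\epsilon>0$ *admissible for* $\delta$ if for every $q\in\Delta$ there is $c_q\in\mathbb R^M$ with
$$\delta^2\|r_f-c_q\|_w^2\le\epsilon\big(\mathrm{gap}(r_f,q)+\epsilon\big)\qquad\text{for all }f\in\mathcal H.\tag{3}$$
Let $\omega(\delta)$ be the infimum of the admissible $\epsilon$. One case of interest is given by the hypotheses of [1, Theorem 3].

**Assumption 2 (Symmetric optimality and Lipschitzness).** *The class is $\mathcal H=\mathcal G$. For every $q\in\Delta$, the function $p\mapsto\ell(g_p;q)$ is minimized at $p=q$, and it is differentiable with gradient of Euclidean norm at most $L$.*

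**Theorem 4 (Regret bound for FTVL).** *Under Assumption 1, for every class and every sequence of marginals, FTVL satisfies*
$$\mathrm{Reg}\le\frac3{2T}\sum_{t=1}^T\omega\Big(\frac\kappa{\sqrt t}\Big)\le\frac{3\kappa}{2\sqrt T}.$$
*The rate is faster in the following cases.*

*(a) Let $\alpha\in(0,1]$, and suppose that for every $q$ there is $c_q$ with $\|r_f-c_q\|_w^2\le B\,\mathrm{gap}(r_f,q)^\alpha$ for all $f$. Then $\mathrm{Reg}\le\frac3{2T}\sum_{t\le T}(B\kappa^2/t)^{1/(2-\alpha)}$.*

*(b) Under Assumption 2, $\mathrm{Reg}\le\dfrac{9L\kappa^2\ln^2(eT)}{2T}$.*

## 5 Lower Bounds

In this section $c>0$ is a universal constant, and the learner may know $T$ and $V$. Taking $V=0$ gives lower bounds on static regret.

**Every feedback channel.** Call a learner *probe-based* if its choice of $f_t$ depends on the past only through $z_1,\dots,z_{t-1}$. The re-weighting algorithms of [1, 3] are of this kind, as are ours.

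**Theorem 5 (Optimality of $\kappa$).** *Fix any linearly independent laws $P_1,\dots,P_M$.*

*(a) There are a classification problem whose probe has these laws, and a class $\mathcal H$, with the following property. For all $T\ge1$ and $V\ge0$, every probe-based learner has, on some sequence with total drift at most $V$,*
$$\mathrm{DReg}\ge c\min\Big\{\frac\kappa{\sqrt T}+\Big(\frac{\kappa^2V}T\Big)^{1/3},\ \frac1{\sqrt{\ln M}}\Big\}.$$

*(b) The same holds with $\mathcal H$ the class of all classifiers, after multiplying the bound by $1-\sqrt M/\kappa$.*

Some factor is needed in (b). If the probe equals the label, then $\kappa=\sqrt M$ and a perfect classifier is available.

**Arbitrary learners.** The next result lets the learner use all of $x_1,\dots,x_{t-1}$ and play classifiers outside $\mathcal G$. Together with Theorem 3, it proves (1).

**Theorem 6 (Minimax lower bound).** *Let $M\ge3$, $0<\sigma\le1/4$, $T,n\ge1$ and $V\ge0$. Consider any learner that is given $f_0$, $q_0$ and $n$ labeled examples per class. There are a problem with $\sigma_{\min}(C)\ge\sigma$ and a sequence with total drift at most $V$ on which its regret against $\mathcal G$ satisfies*
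$$\mathrm{DReg}\ge c\min\Big\{1,\ \frac1\sigma\sqrt{\frac MT}+\Big(\frac{MV}{\sigma^2T}\Big)^{1/3}+\frac1\sigma\sqrt{\frac Mn}\Big\}.$$
*Without the last term, the bound holds even if $Q_0$ is known.*

In particular, the factor $M^{1/6}$ in [3] must become $M^{1/3}$ in any bound that is free of a Lipschitz constant.

## 6 Related Work

The closest works are [1, 2, 3], discussed in the introduction. Their estimators come from the confusion-matrix method of Lipton et al. [5], and Garg et al. [6] compare that method with maximum likelihood in the offline setting. A separate line of work updates the features of the base model online [7]. Our estimator is the classical efficient one, evaluated at a least favorable marginal. The argument that bounds its variance under every label follows the equivalence theorem of optimal design [8].

The problem also has an older life in compound decision theory. Van Ryzin [4] combined unbiased frequency estimates with randomization to obtain $O(T^{-1/2})$ regret, so the possibility of this rate without convexity is not new here. Hannan and Van Ryzin [9] studied rates for the two-class batch problem. Optimizing over the convex set of confusion matrices is familiar from batch learning [10].

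RGD builds on online gradient descent [11], pools of step sizes [12, 2], and chained combination of predictors [13]. The division of time into blocks, in both the upper and lower bounds, follows Besbes et al. [14]. Theorem 6 uses Assouad's method [15].

With observed outcomes, logarithmic cumulative regret under curvature is well known [16, 17, 18]. The last step of FTVL is related to Vovk's substitution step [17]. Its tuning rule is modeled on Bartlett et al. [19], and its regularizer resembles the martingale construction of Srebro et al. [20]. Condition (3) is a version of the Bernstein condition from statistical learning.

## 7 Conclusion

The worst-case regret of online label shift adaptation is governed by $\kappa$, and attaining it requires no regularity of the 0-1 loss. For re-weighted classifiers, (1) gives the minimax rate in all five parameters. Curvature can reduce the static regret to nearly $1/T$ on arbitrary sequences.

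These guarantees concern expected regret and randomized learners, and our algorithms cost more per round than those of [1]. We leave open an efficient implementation of FTVL, the optimal dependence on $L$, $\kappa$ and $\ln T$ in Theorem 4(b), and the exact rate for the class of all classifiers when $\kappa$ is close to $\sqrt M$.

## A Proofs in Sections 3 and 4

### A.1 Proof of Theorem 1

Since $d(z)\in\Delta$, the matrix $I(q)$ is smooth on the open positive orthant. It is positive definite by Assumption 1. The function
$$h_q(z)=I(q)^{-1}d(z)/\langle q,d(z)\rangle$$
is bounded, and $\mathbb E_jh_q=I(q)^{-1}I(q)e_j=e_j$.

Let $\tilde h$ be any bounded function with $\mathbb E_j\tilde h=e_j$ for all $j$. For positive $q\in\Delta$,
$$\mathbb E_q\big[\tilde h[y]\,h_q[y]\big]=\sum_jI(q)^{-1}[y,j]\,\mathbb E_j\tilde h[y]=s_y(q)^2.$$
In particular $\mathbb E_qh_q[y]^2=s_y(q)^2$. Cauchy–Schwarz then gives $s_y(q)^2\le\mathbb E_q\tilde h[y]^2$, and therefore
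$$\kappa\le\sqrt M\sup_z\|\tilde h(z)\|_2<\infty.$$
The choice $\tilde h=C^{-\top}e_{f_0(x)}$ gives $\kappa\le\sqrt M/\sigma$. Also $I(q)[y,y]\le1/q[y]$, so $s_y(q)^2\ge q[y]$. The uniform marginal gives $\kappa\ge\sqrt M$.

Let $F=\sum_ys_y$. Differentiating the inverse matrix gives $\partial_jI(q)^{-1}=\mathbb E_j[h_qh_q^\top]$. Hence
$$\partial_jF(q)=\sum_y\frac{\mathbb E_jh_q[y]^2}{2s_y(q)}\ge0,\qquad\langle\nabla F(q),q\rangle=\frac{F(q)}2.$$
Let $q^*$ maximize $F$ over $\{q\in\Delta:q\ge\mathbf 1/(2M)\}$. This convex set contains $e_j/2+\mathbf 1/(2M)$. First-order optimality and $\nabla F\ge0$ thus give $\partial_jF(q^*)\le F(q^*)$. With $h=h_{q^*}$ and $w[y]=s_y(q^*)/F(q^*)$, we obtain
$$\mathbb E_j\|h\|_*^2=2F(q^*)\,\partial_jF(q^*)\le2\kappa^2.\qquad\square$$

### A.2 Proof of Theorem 2

We first show the following. If $\mathbb E\|\hat q_t\|_*^2\le G^2$ for all $t$, then every sequence $u_1,\dots,u_T\in K$ with $S$ constant pieces satisfies
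$$\mathbb E\sum_t\langle r_t-u_t,\hat q_t\rangle\le\tfrac74G\sqrt{ST}.\tag{4}$$

We use the standard inequality for projected gradient descent [11]. With step size $\eta$, iterates $b_t$ and gradients $g_t$, every feasible $u$ satisfies
$$\sum_{t=t_0}^{t_1}\langle b_t-u,g_t\rangle\le\frac{\|b_{t_0}-u\|^2}{2\eta}+\frac\eta2\sum_{t=t_0}^{t_1}\|g_t\|_*^2.$$
Choose $k\le J$ with $2^k\le\sqrt S<2^{k+1}$. Summing over the pieces gives
$$\mathbb E\sum_t\langle b_t^k-u_t,\hat q_t\rangle\le\frac{G\sqrt T}2\big(S2^{-k}+2^k\big)\le\tfrac54G\sqrt{ST}.$$

Now apply the same inequality to $\theta^i$, with comparators 0 and 1. Its gradients have absolute value at most $\|\hat q_t\|_*$. So the expected total estimated loss of $m^i$ exceeds that of either $b^i$ or $m^{i+1}$ by at most $G\sqrt T/2$. Passing from $m^0$ to $b^k$ takes at most $k+1\le\sqrt S$ such steps, which proves (4).

The point $r_t$ is determined by the past, and $\hat q_t$ is independent of the past with mean $q_t$. For deterministic $u_t$ we may therefore replace $\hat q_t$ by $q_t$ in (4). Since $\frac74\sqrt2<\frac52$, the case $S=1$ is the static bound.

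For the dynamic bound, assume $V>0$ and fix an integer $S\ge1$. Divide $[0,V]$ into $S$ equal intervals, and group the rounds by the interval that contains their cumulative drift. This gives at most $S$ blocks. In a block starting at $t_0$ we have $\|q_t-q_{t_0}\|_1\le V/S$. On that block, let $u_t$ minimize $\langle\cdot,q_{t_0}\rangle$ over $K$. For every $r\in K$,
$$\langle u_t-r,q_t\rangle\le\langle u_t-r,q_t-q_{t_0}\rangle\le V/S.$$
Hence $\mathrm{DReg}\le\frac52\kappa\sqrt{S/T}+V/S$. Taking $S=\lceil(V\sqrt T/\kappa)^{2/3}\rceil$ finishes the proof. $\square$

*Approximate projections.* On a set of diameter at most 1, $N$ Frank–Wolfe steps minimize half the squared distance to a given point within $2/(N+2)$ [21]. The output is then within $2/\sqrt N$ of the exact projection. This adds at most $2/(\eta_k\sqrt N)$ per round to the gradient descent inequality. For $N=T^2$, the total added to (4) is at most $2G\sqrt T$.

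### A.3 Proof of Theorem 3

Each row of $\hat C-C$ has expected squared Euclidean norm at most $1/n$. By Markov's inequality for the Frobenius norm, the event $E=\{\sigma_{\min}(\hat C)\ge\sigma/2\}$ fails with probability at most $2\sqrt{M/n}/\sigma$. The regret is at most 1 in that case.

Condition on a hold-out set in $E$. Then $\|\hat q_t\|_*\le G$ and $\mathbb E\hat q_t=q_t+\hat C^{-\top}(C-\hat C)^\top q_t$. Define
$$\beta[j]=\big\|\hat C^{-\top}(C-\hat C)^\top e_j\big\|_1+\sup_{f\in\mathcal G}\big|\hat r_f[j]-r_f[j]\big|.$$
Every $f\in\mathcal G$ satisfies $|\langle\hat r_f,\mathbb E\hat q_t\rangle-\langle r_f,q_t\rangle|\le\langle\beta,q_t\rangle$. By (4), the total regret against any sequence of classifiers with $S$ pieces is therefore at most
$$\tfrac74G\sqrt{ST}+2\sum_t\langle\beta,q_t\rangle.$$
By the block argument of A.2, it remains to show that $\mathbb E[\beta[j]\,1_E]=O(\sqrt{M/n}/\sigma)$. The first term of $\beta[j]$ contributes at most $(2\sqrt M/\sigma)/\sqrt n$.

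For the second term, write $a[y]=p[y]/q_0[y]$. The set $\{g_p=j\}$ is the intersection over $i\ne j$ of the sets
$$\{x:\ a[j]P_{f_0}(x)[j]\ge a[i]P_{f_0}(x)[i]\},$$
with strict inequality when $i<j$. For fixed $i$, these sets are totally ordered by inclusion as $p$ varies. Given $M$ points, one such chain can exclude at most one of them while keeping all the others. There are only $M-1$ chains, so some point cannot be excluded alone.

The sets $\{g_p=j\}$ thus have VC dimension less than $M$. For VC dimension at most $M$, the expected uniform deviation of empirical frequencies from probabilities is $O(\sqrt{M/n})$ [22, Theorem 8.3.23]. Since $C\mathbf 1=\mathbf 1$ forces $\sigma\le1$, the claim follows. $\square$

### A.4 Proof of Theorem 4

**The algorithm is well defined.** We have $0\le v\le1/4$. The function $v(r)+\|r\|_w^2=\max\mathbb E\|R\|_w^2$ is concave, because distributions can be mixed. It is upper semicontinuous by weak compactness. Hence, for $\lambda>0$, the minimum
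$$U(H,\lambda)=\min_{r\in K}\{\langle r,H\rangle-\lambda v(r)\}$$
is attained at a unique point $a$, and
$$\langle r,H\rangle-\lambda v(r)\ge U(H,\lambda)+\lambda\|r-a\|_w^2\qquad\text{for all }r\in K.\tag{5}$$
Adding (5) for $\lambda$ and $\lambda'$ gives $(\lambda+\lambda')\|a(\lambda)-a(\lambda')\|_w^2\le|\lambda-\lambda'|/4$, so $a(\lambda)$ is continuous. It follows that $\gamma(a(\lambda))$ and $v(a(\lambda))=(\langle a(\lambda),H\rangle-U(H,\lambda))/\lambda$ are continuous too.

The left side of (2) is below the right side as $\lambda\downarrow\lambda_{t-1}$. It exceeds the right side for large $\lambda$, because $v(a(\lambda))\to\max v>0$. So a smallest root exists.

**Telescoping.** Inequality (5) implies the first line below, and the definition of $U$ implies the second:
$$\begin{aligned}U(H_t,\lambda_t)&\ge U(H_{t-1},\lambda_t)+\langle a_t,\hat q_t\rangle-\|\hat q_t\|_*^2/(4\lambda_t),\\ U(H_{t-1},\lambda_t)&\ge U(H_{t-1},\lambda_{t-1})-(\lambda_t-\lambda_{t-1})v(a_t).\end{aligned}$$
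We have $U(0,0)=0$, and $U(H_T,\lambda_T)\le\langle u,H_T\rangle$ for every $u\in K$. Summing over $t$ and using (2) gives
$$\sum_t\big(\langle a_t-u,\hat q_t\rangle-\gamma(a_t)\big)\le\sum_t\frac{\kappa^2+\|\hat q_t\|_*^2/4}{\lambda_t}.$$
Both $a_t$ and $\lambda_t$ are determined by the past, and $\langle r_t,q_t\rangle\le\langle a_t,q_t\rangle-\gamma(a_t)$. Theorem 1 therefore yields
$$\mathrm{Reg}\le\frac3{2T}\sum_t\mathbb E\,\frac{\kappa^2}{\lambda_t}.$$

**Growth of $\lambda_t$.** Fix $t$, and let $\epsilon$ be admissible for $\delta=\kappa/\sqrt t$. Inequality (3) extends to all of $K$ by convexity and continuity. For a random point $R\in K$ with mean $r$,
$$\delta^2\,\mathbb E\|R-r\|_w^2\le\delta^2\,\mathbb E\|R-c_q\|_w^2\le\epsilon(\mathrm{gap}(r,q)+\epsilon).$$
Optimizing over $R$ and $q$ gives $\delta^2v(r)\le\epsilon(\gamma(r)+\epsilon)$.

Suppose that $\kappa^2/\lambda_t>\epsilon$. Then for every $\tau\le t$, equation (2) gives $(\lambda_\tau-\lambda_{\tau-1})v(a_\tau)>\gamma(a_\tau)+\epsilon$, and so $\lambda_\tau-\lambda_{\tau-1}>\delta^2/\epsilon$. Summing gives $\lambda_t>\kappa^2/\epsilon$, a contradiction.

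Thus $\kappa^2/\lambda_t\le\omega(\kappa/\sqrt t)$, which proves the first inequality of the theorem. The choice $c_q=\mathbf 1/2$ gives $\omega(\delta)\le\delta/2$, which proves the second.

**Part (a).** Take $\epsilon=(B\delta^2)^{1/(2-\alpha)}$. Then $\delta^2B\,\mathrm{gap}^\alpha=\epsilon\cdot\epsilon^{1-\alpha}\mathrm{gap}^\alpha\le\epsilon(\mathrm{gap}+\epsilon)$, so $\epsilon$ is admissible.

**Part (b).** Write $r(p)=r_{g_p}$. Extend $r$ and $\Phi$ to the open positive orthant by $r(u)=r(u/\|u\|_1)$ and $\Phi(u)=\min_{r\in K}\langle r,u\rangle$. By Assumption 2, $r(u)$ is a supergradient of the concave function $\Phi$ at $u$, and it is differentiable in $u$. Hence $\nabla\Phi=r$, and $W=-\nabla^2\Phi$ exists and is symmetric positive semidefinite. Homogeneity gives $W(u)u=0$. For positive $p\in\Delta$,
$$W(p)[y,y]=-\big\langle\nabla_p\ell(g_p;e_y),\,e_y-p\big\rangle\le\sqrt2L.$$

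Take positive $p,q\in\Delta$. Put $p_s=q+s(p-q)$ and $\psi(s)=(p-q)^\top W(p_s)(p-q)\ge0$. Since $q=p_s-s(p-q)$ and $W(p_s)p_s=0$, we have $\frac{\mathrm d}{\mathrm ds}\langle r(p_s),q\rangle=s\psi(s)$. Thus
$$\mathrm{gap}(r(p),q)=\int_0^1s\,\psi(s)\,\mathrm ds.$$
The derivative of $r(p_s)[y]$ has absolute value at most $\sqrt2L$. By Cauchy–Schwarz for the form $W(p_s)$, it is also at most $(\sqrt2L\psi(s))^{1/2}$.

Let $s_0=1/(eT)$. Integrate the first bound over $[0,s_0]$ and the second over $[s_0,1]$. Another use of Cauchy–Schwarz gives
$$\|r(p)-r(q)\|_\infty\le\sqrt2Ls_0+\big(\sqrt2L\ln(eT)\,\mathrm{gap}(r(p),q)\big)^{1/2}.$$
By continuity this holds for all $p,q\in\Delta$. Squaring gives
$$\|r(p)-r(q)\|_w^2\le4L^2s_0^2+3L\ln(eT)\,\mathrm{gap}(r(p),q).$$
So $\epsilon=3L\delta^2\ln(eT)$ is admissible, with $c_q=r(q)$, whenever $\delta\ge s_0$. This includes $\delta=\kappa/\sqrt t$ for every $t\le T$. The bound follows from $\sum_{t\le T}1/t\le\ln(eT)$. $\square$

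## B Proofs in Section 5

Both proofs use $\mathrm{KL}\le\chi^2$ and Pinsker's inequality $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$ [15]. Both draw the marginals at random before the first round. A lower bound on the average regret then holds for some fixed sequence.

### B.1 Proof of Theorem 5

We treat both parts together through a variable $\zeta$, which has class-conditional densities $\tilde d(\zeta)$ with respect to a measure $\mu$.

- In part (a), $\zeta$ is constant, $\mu$ is a unit point mass, $\tilde d=\mathbf 1$ and $D=1$.
- In part (b), $\zeta=z$, $\mu=\nu$, $\tilde d=d$ and $D=\sqrt M$.

We prove the bound with the factor $1-D/\kappa$. In part (a) this factor is at least $1-1/\sqrt2$. We may assume $\kappa>D$.

Choose a positive $q^\circ\in\Delta$ such that $s_y=s_y(q^\circ)$ and $\kappa_\circ=\sum_ys_y$ satisfy $\kappa_\circ-D\ge(\kappa-D)/2$. Put
$$A=I(q^\circ)^{-1/2},\qquad \bar q[y]=\tfrac12\big(q^\circ[y]+s_y/\kappa_\circ\big).$$
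Then $\|Ae_y\|_2=s_y$. Since $I(q)q=\mathbf 1$, we also have $\|A\mathbf 1\|_2=1$. Cauchy–Schwarz gives
$$\Big(\int\|Ad\|_2\,\mathrm d\nu\Big)^2\le\int\frac{d^\top A^2d}{\langle q^\circ,d\rangle}\,\mathrm d\nu=M.$$
So $\int\|A\tilde d\|_2\,\mathrm d\mu\le D$ in both parts.

**The problem.** Given the label $y$, draw $z\sim P_y$. Then draw a decoy label $y'$ from
$$\pi_j(\zeta)=\bar q[j]\,\tilde d_j(\zeta)/\langle\bar q,\tilde d(\zeta)\rangle.$$
The input is $x=(z,\{y,y'\})$, where the pair is unordered. Let $\mathcal H$ consist of all classifiers that depend only on $(\zeta,\{y,y'\})$. In part (b) this is every classifier.

Under a marginal $q$, the joint densities of the labels $i$ and $j$ at the point $(\zeta,\{i,j\})$ differ by
$$q[i]\,\tilde d_i\pi_j-q[j]\,\tilde d_j\pi_i.\tag{6}$$
This difference vanishes at $q=\bar q$. Define $b_{ij}(\zeta)=\tilde d_i\pi_jAe_i-\tilde d_j\pi_iAe_j$. Since $\sum_jb_{ij}=\tilde d_iAe_i-\pi_iA\tilde d$, the triangle inequality gives
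$$\int\sum_{i<j}\|b_{ij}\|_2\,\mathrm d\mu\ \ge\ \frac12\int\sum_i\big(\tilde d_is_i-\pi_i\|A\tilde d\|_2\big)\,\mathrm d\mu\ \ge\ \frac{\kappa-D}4.\tag{7}$$

**The marginals.** Set
$$\delta=\frac1{100}\min\Big\{\frac1{\sqrt{\ln M}},\ \max\Big\{\frac\kappa{\sqrt T},\Big(\frac{\kappa^2V}T\Big)^{1/3}\Big\}\Big\},\qquad\tau=\frac\delta\kappa.$$
For $g\in\mathbb R^M$, let $\xi(g)=\tau(Ag-\langle\mathbf 1,Ag\rangle\bar q)$. Its coordinates sum to zero. At $q=\bar q+\xi(g)$, the difference (6) equals $\tau\langle b_{ij},g\rangle$. Consider the closed convex set
$$\mathcal C=\big\{g:\ |\xi(g)[y]|\le\bar q[y]/2\text{ for all }y,\ \ \|\xi(g)\|_1\le600\delta\big\}.$$
For a standard Gaussian $g$, the standard deviation of $\xi(g)[y]$ is at most $\tau(s_y+\bar q[y])\le3\delta\bar q[y]$. A union bound and Markov's inequality give
$$\mathbb P(g\notin\mathcal C)\le2Me^{-1/(72\delta^2)}+\tfrac1{200}\le\tfrac1{100}.$$

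Let $S=1+\lfloor V/(1200\delta)\rfloor$, and split the rounds into at most $S$ blocks of length at most $\lceil T/S\rceil$. For each block, draw an independent standard Gaussian $g$ and use the marginal $\bar q+\xi(\Pi g)$, where $\Pi$ is the Euclidean projection onto $\mathcal C$. These marginals lie in $\Delta$, and their total drift is at most $1200\delta(S-1)\le V$.

Any round is preceded by $N\le T/S$ rounds of its own block. Since $S\ge\max\{1,V/(1200\delta)\}$, the choice of $\delta$ ensures that $800N\tau^2\le1$.

**Regret in one round.** From $I(\bar q)\bar q=\mathbf 1$ and $\bar q\ge q^\circ/2$, we get
$$\xi(g)^\top I(\bar q)\,\xi(g)\le\tau^2g^\top AI(\bar q)Ag\le2\tau^2\|g\|_2^2.$$
On $\mathcal C$ the marginal is at least $\bar q/2$ coordinatewise. So for $g,g'\in\mathcal C$, the two laws of one probe have $\chi^2$-divergence at most $4\tau^2\|g-g'\|_2^2$.

Fix a round $t$, a value $\zeta$ and labels $i<j$. For $g\in\mathcal C$, let
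$$a(g)=2\,\mathbb P\big(f_t(\zeta,\{i,j\})=i\big)-1,$$
computed when the current block has marginal $\bar q+\xi(g)$. The data of earlier blocks do not depend on $g$. By Pinsker's inequality, $a$ is Lipschitz on $\mathcal C$ with constant $\sqrt{8N}\,\tau\le1/10$. The same constant applies to $a\circ\Pi$ on $\mathbb R^M$. With $b=b_{ij}(\zeta)$, Gaussian integration by parts gives
$$\mathbb E\big[a(\Pi g)\langle b,g\rangle\big]\le\|b\|_2/10.$$

The best classifier in $\mathcal H$ picks the more likely label at each point. The learner's excess error density at $(\zeta,\{i,j\})$ is therefore at least
$$\tfrac\tau2\big(|\langle b,\Pi g\rangle|-a(\Pi g)\langle b,\Pi g\rangle\big)\ge0.$$
We restrict to the event $g\in\mathcal C$, on which $\Pi g=g$. Cauchy–Schwarz gives $\mathbb E[|\langle b,g\rangle|1_{g\notin\mathcal C}]\le\|b\|_2/10$. The expected excess error density is thus at least
$$\frac\tau2\Big(\sqrt{\frac2\pi}-\frac1{10}-\frac2{10}\Big)\|b\|_2\ge\frac\tau5\|b\|_2.$$
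By (7), the expected regret in every round is at least $\tau(\kappa-D)/20=\delta(1-D/\kappa)/20$. $\square$

### B.2 Proof of Theorem 6

**The problems.** Let $m=\lfloor(M-1)/2\rfloor\ge M/4$ and $\beta=2\sigma\le1/2$. Rename the classes as $0$ and $(k,\pm)$ for $k=1,\dots,m$. The input space is the label set. If a class is left over, it always emits its own name and has test probability zero. The other classes behave as follows.

- Class $(k,\pm)$ emits $(k,\pm)$ with probability $(1+\beta)/2$, and emits $(k,\mp)$ otherwise.
- Class $0$ emits $0$ with probability $3/4$, and emits $(k,\pm)$ with probability $(1\pm u_k)/(8m)$. Here $|u_k|\le1/8$.

At the input $(k,\pm)$, the base model gives score $(1+\beta)/2$ to $(k,\pm)$ and the rest to $(k,\mp)$. At any other input $x$, its score vector is $e_x$. Thus $f_0(x)=x$, and the scores do not depend on $u$. Let $q_0$ be uniform.

The confusion matrix factors as $C=\Lambda(\mathrm{Id}+E)$. Here $\Lambda$ is block diagonal with singular values $1$ and $\beta$. The matrix $E$ has a single nonzero row, that of class $0$, whose $\ell_1$-norm is $1/2$. Hence $\sigma_{\min}(C)\ge\beta/2=\sigma$.

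For signs $\varepsilon\in\{\pm1\}^m$ and $0<\delta\le1/16$, consider the marginal
$$q^\varepsilon[0]=\frac12,\qquad q^\varepsilon[(k,\pm)]=\frac{1\pm(\beta+\delta\varepsilon_k)}{4m}.$$
At the input $(k,-)$, the classes $(k,+)$ and $(k,-)$ have joint probabilities
$$\frac{(1+\beta+\delta\varepsilon_k)(1-\beta)}{8m}\qquad\text{and}\qquad\frac{(1-\beta-\delta\varepsilon_k)(1+\beta)}{8m}.$$
Their difference is $\delta\varepsilon_k/(4m)$, and both are at least $\frac{21}{32}\cdot\frac1{8m}$. The same lower bound holds for class $(k,+)$ at the input $(k,+)$. Class $0$ has joint probability at most $\frac9{16}\cdot\frac1{8m}$ at either input.

It follows that $g_{q^\varepsilon}\in\mathcal G$ is a Bayes classifier. Moreover, any prediction other than $(k,\varepsilon_k)$ at the input $(k,-)$ costs at least $\delta/(4m)$.

Draw $\varepsilon$ uniformly. Suppose that flipping any one sign changes the law of the learner's data by at most $1/2$ in KL divergence. By Pinsker's inequality, the learner then errs at each input $(k,-)$ with probability at least $1/4$. Its expected regret in that round is at least $\delta/16$. We apply this observation twice, using that a test input equals $(k,\pm)$ with probability
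$$\frac{1\pm\beta(\beta+\delta\varepsilon_k)}{4m}+\frac{1\pm u_k}{16m}\ \ge\ \frac1{8m}.\tag{8}$$

**The terms in $T$ and $V$.** Take $u=0$, so that $Q_0$ is fixed and may be revealed to the learner. Set
$$\delta=\frac1{16}\min\Big\{1,\ \max\Big\{\sqrt{\frac m{\beta^2T}},\Big(\frac{mV}{\beta^2T}\Big)^{1/3}\Big\}\Big\},\qquad S=1+\lfloor V/\delta\rfloor.$$
Use at most $S$ blocks of length at most $\lceil T/S\rceil$, with independent signs in each block. The total drift is at most $(S-1)\delta\le V$.

By (8), flipping one sign changes the law of one test input by at most $4\beta^2\delta^2/m$ in $\chi^2$-divergence. At most $T/S$ past inputs depend on the current signs. Since $S\ge\max\{1,V/\delta\}$, the KL divergence is at most
$$\frac{4T\beta^2\delta^2}{Sm}\le\frac1{64}.$$
Hence $\mathrm{DReg}\ge\delta/16$.

**The term in $n$.** Set $\delta=\frac1{16}\min\{1,\sqrt{m/(\beta^2n)}\}$, and use a single sign vector for all rounds. Take $u_k=-4\beta\delta\varepsilon_k$, so that $|u_k|\le1/8$. By (8), the law of the test stream does not depend on $\varepsilon$. Only the $n$ hold-out examples of class $0$ do.

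Flipping $\varepsilon_k$ changes two probabilities of that class by $|u_k|/(4m)$ each, and both probabilities are at least $7/(64m)$. The KL divergence is therefore at most
$$\frac{8nu_k^2}{7m}\le\frac{19\,n\beta^2\delta^2}{m}<\frac12.$$
Again $\mathrm{DReg}\ge\delta/16$. Taking the larger of the two lower bounds proves the theorem. $\square$
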